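\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IP}{\mathbb P}
\newcommand{\IE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Compressed Remote Sensing below the Rayleigh Aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many random targets Basis Pursuit recovers when a random antenna array spans only a fraction $\alpha$ of the Rayleigh aperture of the target grid. There is an infinite sequence of threshold apertures, $\alpha=\frac12,\frac23,\frac34,\dots$. For $1-\frac1{\kappa-1}<\alpha<1-\frac1\kappa$ and a grid of $m$ points, the maximum number of recoverable targets is, up to logarithmic factors, the smaller of the number of data and $m^{1-1/\kappa}$. When the second bound prevails, there is no logarithmic factor, and a Weibull limit law holds for all but countably many $\alpha$.

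The results hold for source inversion and, with $\alpha$ doubled, for both response matrix and synthetic aperture imaging.
\end{abstract}

\maketitle

\section{Introduction}

In compressed remote sensing, a vector $X\in\IC^m$ of amplitudes on a grid is sought from far fewer than $m$ array measurements $Y=\mathbf AX$. The standard method is Basis Pursuit (BP),
\begin{equation}
\min\|Z\|_1\qquad\text{s.t. }\mathbf AZ=Y.\tag{L1}
\end{equation}
Antennas can be added to an array, but its aperture is often fixed by the platform. It is therefore important to know what each of these two resources contributes.

Fannjiang, Yan and Strohmer \cite{FYS} studied random antennas together with targets of random locations and phases. They showed that the maximum number of recoverable targets (MNRT) is proportional to the number of data, up to logarithms, if the aperture is an integer multiple of the Rayleigh aperture of the grid. They identified the Rayleigh aperture as the threshold for this performance. H\"ugel, Rauhut and Strohmer \cite{HRS} extended the response matrix result to any fixed target under the same aperture condition. We ask what happens on the other side of the threshold: \emph{how does the MNRT depend on the aperture when the aperture is too small?}

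Below the Rayleigh aperture, neighboring columns of $\mathbf A$ stay correlated however many antennas are used, so incoherence arguments do not apply. The theory of super-resolution by $\ell^1$-minimization \cite{CF}, and its version with random samples \cite{TBSR}, assume separated targets. Random targets cease to be separated once their number exceeds the order $\sqrt m$. Clusters are allowed in \cite{MC}, but the amplitudes there are positive. Converse results such as \cite{DD} concern specially constructed targets. In one dimension and with a complete band of data, the inequalities of Logan \cite{Log}, Donoho and Stark \cite{DS}, and Donoho and Logan \cite{DL} give sufficient conditions that allow clusters of any sign, and the sharp constant in Logan's inequality on the line is due to Malykhin and Ryutin \cite{MR}. To our knowledge, the order of the MNRT below the Rayleigh aperture has not been determined.

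We show that the aperture imposes a ceiling on the MNRT, and that the exponent of this ceiling is a step function of the aperture. The reason is a localization principle. Asymptotically, BP fails exactly when the scene contains a small group of targets that could not be resolved even in isolation. Each time the smallest size of such a group increases by one, the exponent jumps.

Section \ref{sec2} describes the model and states the results informally. Section \ref{sec3} contains the precise theorem and its proof for sources. Section \ref{sec4} treats response matrix and synthetic aperture imaging. Appendix \ref{app} proves an inequality for band-limited sequences that locates the steps.

\section{Problem formulation and main results}\label{sec2}

We use the model of \cite{FYS}. The targets lie at range $z_0$, at transverse positions $\ell x$ with
\[
x\in\cM=\{0,\dots,M-1\}^2,\qquad m=M^2 .
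\]
In the \emph{sensor ensemble}, the antenna positions $a_1,\dots,a_n$ are independent and uniform in $[0,A]^2$. Waves of wavelength $\lambda=2\pi/\omega$ propagate by the paraxial Green function
\[
G(x,a)=\frac{e^{i\omega z_0}}{4\pi z_0}\,e^{i\omega\|\ell x-a\|_2^2/(2z_0)} .
\]
The sensing matrix has entries $G(x,a_p)$ for source inversion, $G(x,a_p)G(x,a_{p'})$ for response matrix (RM) imaging, and $G(x,a_p)^2$ for synthetic aperture (SA) imaging. Put $\rho=\lambda z_0/(\ell A)$, so that $\rho=1$ is the Rayleigh aperture.

Write $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\sum_xf(x)e(-\xi\cdot x)$. Let $Q_\beta$ be the image of $[-\beta/2,\beta/2]^2$ in the torus $\IR^2/\IZ^2$. Expand the square in $G$, rescale the rows, and absorb unimodular column factors into $X$. The data then become the values of $\hat X$ on a set $\Omega\subset Q_\alpha$ of at most $N$ points, as follows:
\[
\begin{array}{l|cccc}
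 &\Omega&N&\alpha&q\\ \hline
\text{source}&\{\xi_p\}&n&1/\rho&1\\
\text{RM}&\{\xi_p+\xi_{p'}\}&n^2&2/\rho&2\\
\text{SA}&\{2\xi_p\}&n&2/\rho&1
\end{array}
\]
Here $\xi_1,\dots,\xi_n$ are independent and uniform in $[-\frac1{2\rho},\frac1{2\rho}]^2$, and $q$ is the power of the logarithm in (\ref{budget}) below. The normalized aperture $\alpha$ is held fixed as $m\to\infty$.

For the \emph{target ensemble}, order the sites of $\cM$ uniformly at random and give them independent uniform phases and arbitrary fixed nonzero moduli. All this is independent of the sensors. Let $X^{(s)}$ consist of the first $s$ targets. We say that a vector is \emph{recovered} if it is the unique solution of (L1), and we define the MNRT by
\[
s_*=\max\{s:\ X^{(s)}\text{ is recovered}\}.
\]
By the triangle inequality, every restriction of a recovered vector is recovered. So $s_*\ge s$ if and only if $X^{(s)}$ is recovered. Also $s_*\le2N$. Indeed, any $2N+1$ columns multiplied by the target phases are dependent over $\IR$, and the $\ell^1$-norm is locally affine along such a dependence.

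Our first result is the following; Theorem \ref{main} is the precise version.

\medskip
\noindent{\bf Result A.} {\em Consider source inversion with $N=m^{\nu+o(1)}$, $0<\nu<1$. Suppose that
\begin{equation}\label{step}
1-\frac1{\kappa-1}<\alpha<1-\frac1\kappa
\end{equation}
for an integer $\kappa\ge2$. Then
\[
\frac{\ln s_*}{\ln m}\longrightarrow\min\Big\{\nu,\ 1-\frac1\kappa\Big\}\quad\text{in probability.}
\]
If $\nu>1-1/\kappa$, then $s_*/m^{1-1/\kappa}$ is bounded away from $0$ and $\infty$ in probability. In that case, for all but countably many $\alpha$,
\[
\IP\big[s_*\ge\tau m^{1-1/\kappa}\big]\longrightarrow e^{-\Lambda_\kappa(\alpha)\tau^\kappa},\qquad\tau>0,
\]
where $\Lambda_\kappa(\alpha)\in(0,\infty)$ does not depend on the number of antennas.}
\medskip

Thus the ceiling is $m^{1/2}$ for $\alpha<1/2$, it is $m^{2/3}$ for $1/2<\alpha<2/3$, it is $m^{3/4}$ for $2/3<\alpha<3/4$, and so on. By Theorem \ref{main}, the threshold aperture for the law $s_*=N^{1-o(1)}$ is
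\[
\alpha=1-\frac1{\lceil\nu/(1-\nu)\rceil}.
\]
It is zero for $\nu\le1/2$, and it approaches the Rayleigh aperture only as $\nu\to1$.

\medskip
\noindent{\bf Result B.} {\em Result A holds for RM and SA imaging with the values of $N$ and $\alpha$ in the table, and with the same function $\Lambda_\kappa$.

For any aperture larger than half the Rayleigh aperture, RM imaging with $n\ge C\ln^2m$ antennas recovers $s\le cn^2/\ln^2m$ random targets with probability $1-O(1/m)$.}
\medskip

In \cite{FYS}, SA imaging needs only half the aperture of RM imaging. Result B shows that for BP the two settings have the same sequence of thresholds.

\section{Source inversion}\label{sec3}

We write $|\cdot|$ for the maximum norm on $\IZ^2$ and for the corresponding distance on the torus. Constants $c,C>0$ may depend on fixed parameters such as $\alpha$, but not on $m,n,s$. A \emph{null vector} is a function $f$ supported in $\cM$ with $\hat f=0$ on $\Omega$. We keep the symbols $N$ and $q$ so that the argument can be reused in Section \ref{sec4}.

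A \emph{configuration} $(T,\sigma)$ is a finite set $T\subset\IZ^2$ with unimodular phases $\sigma\in\IC^T$. A function $f\in\ell^1(\IZ^2)$ is a \emph{witness} against it if
\begin{equation}\label{witness}
\re\sum_{x\in T}\overline{\sigma(x)}f(x)-\sum_{x\notin T}|f(x)|>0 .
\end{equation}
Suppose that $X$ contains the configuration $(T,\sigma)$ and that a null vector $f$ satisfies (\ref{witness}). Then $\|X-\ep f\|_1<\|X\|_1$ for small $\ep>0$, so BP fails whatever the other targets are.

For $\beta\ge0$, let $\cN_\beta$ be the space of $f\in\ell^1(\IZ^2)$ such that $\hat f$ vanishes in a neighborhood of $Q_\beta$. Define the \emph{critical aperture}
\[
\alpha_*(T,\sigma)=\sup\{\beta:\ \cN_\beta\text{ contains a witness against }(T,\sigma)\},
\]
with $\sup\emptyset=0$. Then $\alpha_*(T,\sigma)>\beta$ if and only if $\cN_\beta$ contains a witness, and this is an open condition on $\sigma$. The critical aperture is unchanged by translation and by a common rotation of the phases. Put
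\[
\Lambda_\kappa(\beta)=\sum_T\IP_\sigma\big[\alpha_*(T,\sigma)>\beta\big]\in[0,\infty].
\]
The phases here are independent and uniform, and the sum has one representative $T\ni0$ from each translation class of $\kappa$-point sets. The function $\Lambda_\kappa$ is nonincreasing, and we write $\Lambda_\kappa(\alpha-)$ for its left limit.

\begin{theorem}\label{main}
Let $\alpha,\tau>0$, and let $k\ge1$ and $\kappa\ge2$ be integers.

{\rm(i)} If $\alpha>1-1/k$, there are $c,C>0$ such that
\begin{equation}\label{budget}
(s+\ln^2m)\ln^qm\le cN
\end{equation}
implies
\[
\IP[s_*<s]\le C\Big(\frac{s^{k+1}}{m^k}+\frac1m\Big),\qquad 1\le s\le m.
\]
If $\alpha>1$, the term $s^{k+1}/m^k$ can be omitted.

{\rm(ii)} If $\alpha<1-1/\kappa$, then $\Lambda_\kappa(\alpha)>0$. If also $N\le m/\ln^7m$, then
\[
\limsup_{m\to\infty}\IP\big[s_*\ge\tau m^{1-1/\kappa}\big]\le e^{-\Lambda_\kappa(\alpha)\tau^\kappa}.
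\]

{\rm(iii)} If (\ref{step}) holds, then $\Lambda_\kappa(\alpha-)<\infty$. If also $m^{1-1/\kappa}\ln^qm=o(N)$, then
\[
\liminf_{m\to\infty}\IP\big[s_*\ge\tau m^{1-1/\kappa}\big]\ge e^{-\Lambda_\kappa(\alpha-)\tau^\kappa}.
\]
\end{theorem}

Result A follows from this theorem with $k=\kappa-1$, together with the bound $s_*\le2N$ and the fact that a monotone function has countably many jumps.

\begin{proof}
We derive the theorem from three statements, which are proved in the subsections below. The first says how large a group of targets must be in order to cause a failure.

\begin{theorem}\label{crit}
The maximum of $\alpha_*(T,\sigma)$ over configurations of $k$ points is $1-1/k$. It is attained by $k$ consecutive points of a row with alternating signs.
\end{theorem}

The second says that groups which are resolvable in isolation are resolvable together. The \emph{$R$-clusters} of a set $S$ are the connected components of the graph that joins points of $S$ at distance at most $R$.

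\begin{theorem}\label{glue}
Let $k\ge1$ and $0\le\beta<\gamma<1$. There is $R=R(k,\beta,\gamma)$ with the following properties. Call a configuration \emph{admissible} if each of its $R$-clusters has at most $k$ points and critical aperture at most $\beta$.

{\rm(a)} Every admissible configuration has critical aperture at most $\gamma$.

{\rm(b)} If $\gamma<\alpha$ and (\ref{budget}) holds with $c$ small enough, then the probability that $X^{(s)}$ is admissible but not recovered is $O(1/m)$.

If $\alpha>1$, then {\rm(b)} holds with every configuration counted as admissible.
\end{theorem}

The third turns witnesses on the infinite lattice into exact null vectors.

\begin{theorem}\label{null}
Let $\alpha<1$ and $N\le m/\ln^7m$. Fix $f\in\cN_\alpha$ and $\ep>0$. With probability tending to one in the sensor ensemble, for every $z\in\cM$ at distance more than $m^{1/4}$ from $\IZ^2\setminus\cM$, there is a null vector $f_z$ with $\|f_z-f(\cdot-z)\|_1\le\ep$.
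\end{theorem}

Let $S$ be the support of $X^{(s)}$. Any $j$ given sites all lie in $S$ with probability at most $(s/m)^j$. For fixed $j$ and $s\to\infty$ this is an asymptotic equality. A cluster of more than $k$ points contains a connected subset of $k+1$ points, and $\cM$ has $O(m)$ such subsets. Hence
\begin{equation}\label{big}
\IP[\text{some $R$-cluster of $S$ has more than $k$ points}]\le Cs^{k+1}/m^k .
\end{equation}
Part (i) follows from (\ref{big}) and Theorems \ref{crit} and \ref{glue}, with $\beta=1-1/k$ and $\beta<\gamma<\min(\alpha,1)$.

From now on let $s=\lceil\tau m^{1-1/\kappa}\rceil$. Take finitely many of the representatives $T$, and for each of them a measurable set $O_T$ of phase vectors. Let $W$ count the pairs $(z,T)$ such that $z+T\subset S$ and the phases on $z+T$ belong to $O_T$. We claim that
\begin{equation}\label{poisson}
\IP[W=0]\to e^{-\mu},\qquad\mu=\tau^\kappa\sum_T\IP_\sigma[O_T].
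\end{equation}
The $r$-th factorial moment of $W$ is a sum over $r$-tuples of distinct sets $z+T$. The pairwise disjoint tuples contribute $\mu^r+o(1)$. Split any other tuple into components of overlapping sets. Summed over its positions, a component covering $j$ sites contributes a factor $O(m(s/m)^j)$. This is bounded for $j=\kappa$ and tends to zero for $j>\kappa$, and at least one component has $j>\kappa$. So the factorial moments tend to $\mu^r$, and $W$ is asymptotically Poisson. This proves (\ref{poisson}).

For (ii), Theorem \ref{crit} and openness give $\Lambda_\kappa(\alpha)>0$. Choose each $O_T$ to be a compact subset of $\{\sigma:\alpha_*(T,\sigma)>\alpha\}$. By compactness, there are $\ep>0$ and finitely many $f\in\cN_\alpha$ such that, for each $T$ and $\sigma\in O_T$, one of them makes the left side of (\ref{witness}) larger than $\ep$. Apply Theorem \ref{null} to these functions. It excludes $O(m^{3/4})$ positions $z$, which contribute $o(1)$ to $\IE W$. Hence, outside an event of probability $o(1)$, $W>0$ implies that BP fails. Now use (\ref{poisson}) and enlarge the family of sets $T$ and $O_T$ so that $\mu\to\Lambda_\kappa(\alpha)\tau^\kappa$.

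For (iii), let $\beta_0=1-1/(\kappa-1)$ and $\beta_0<\beta<\gamma<\alpha$. Apply Theorem \ref{glue}(a) with the parameters $(\kappa-1,\beta_0,\beta)$. By Theorem \ref{crit}, a $\kappa$-point configuration with critical aperture above $\beta$ must then be a single cluster. So $\Lambda_\kappa(\beta)$ has only finitely many nonzero terms.

Next use the parameters $(\kappa,\beta,\gamma)$. By (\ref{big}), with probability $1-o(1)$ no cluster has more than $\kappa$ points. In that case $X^{(s)}$ is admissible unless it contains a $\kappa$-point configuration with critical aperture above $\beta$. By (\ref{poisson}) and Theorem \ref{glue}(b), it is recovered with probability at least $e^{-\Lambda_\kappa(\beta)\tau^\kappa}-o(1)$. Finally let $\beta\uparrow\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{crit}: critical apertures}

We need a lattice counterpart of the sharp inequality of \cite{MR}. To pass from one dimension to the square aperture, we need it for vector-valued sequences. Put $I_k=[\frac1{2k},1-\frac1{2k}]$.

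\begin{proposition}\label{logan}
Let $F$ be an absolutely summable sequence on $\IZ$ with values in a complex Banach space, and suppose that $\hat F=0$ on $I_k$. Then
\begin{equation}\label{alt}
\sum_l(-1)^lF(r+lk)=0\qquad\text{for all }r\in\IZ,
\end{equation}
and $\sum_{x\in T}\|F(x)\|\le\sum_{x\notin T}\|F(x)\|$ for every set $T$ of at most $k$ integers.
\end{proposition}

The proof is in Appendix \ref{app}. We also use the following duality. If $\alpha_*(T,\sigma)\le\beta$, then $f|_{T^c}\mapsto-\sum_T\bar\sigma f$ is a well-defined functional of norm at most one on the restrictions of $\cN_\beta$ to $T^c$. The Hahn--Banach theorem gives $v:\IZ^2\to\IC$ with
\begin{equation}\label{HB}
|v|\le1,\qquad v=\sigma\text{ on }T,\qquad\sum_x\overline{v(x)}f(x)=0\quad(f\in\cN_\beta).
\end{equation}

\begin{proof}[Proof of Theorem \ref{crit}]
Let $f\in\cN_{1-1/k}$, and let $T\subset T_1\times T_2$ where $T_1,T_2$ have at most $k$ points each. After multiplication of $f$ by $(-1)^{x_1+x_2}$, its transform vanishes on $I_k\times I_k$. Let $\mathcal Z=\{g\in\ell^1(\IZ):\hat g=0\text{ on }I_k\}$, and let $F(x_1)$ be the class of $f(x_1,\cdot)$ in $\ell^1(\IZ)/\mathcal Z$. Then $\hat F=0$ on $I_k$. For $h=f(x_1,\cdot)$ and $g\in\mathcal Z$, the scalar case of Proposition \ref{logan} gives
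\[
\|h+g\|_1\ge\sum_{T_2}(|h|-|g|)+\sum_{T_2^c}(|g|-|h|)\ge\sum_{T_2}|h|-\sum_{T_2^c}|h| .
\]
Take the infimum over $g$ and apply the vector-valued case:
\[
\sum_{T_1\times T_2}|f|-\sum_{T_1\times T_2^c}|f|\le\sum_{T_1}\|F\|\le\sum_{T_1^c}\|F\|\le\sum_{T_1^c\times\IZ}|f| .
\]
So $T$ carries at most half of $\|f\|_1$, and $\alpha_*(T,\sigma)\le1-1/k$.

For the converse we use a classical extremal function and square wave; compare \cite{Log,MR}. Let $k\ge2$, $T_1=\{0,\dots,k-1\}$, $T=T_1\times\{0\}$ and $\sigma(x)=(-1)^{x_1}$. Suppose that $\alpha_*(T,\sigma)\le\beta<1-1/k$, and put $w(j)=(-1)^j\overline{v(j,0)}$ with $v$ from (\ref{HB}). Then $|w|\le1$ and $w=1$ on $T_1$. Testing (\ref{HB}) on functions supported in one row gives
\begin{equation}\label{gap}
\sum_jw(j)g(j)=0\quad\text{if $g\in\ell^1(\IZ)$ and }\operatorname{supp}\hat g\subset\Big(-\frac{1-\beta}2,\frac{1-\beta}2\Big).
\end{equation}
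With $y=j-(k-1)/2$, take
\[
g(j)=\frac{\pi k}2\int_{-1/2k}^{1/2k}\cos(\pi k\xi)e(y\xi)\,d\xi=\frac{\cos(\pi y/k)}{1-4y^2/k^2},
\]
and let $w_0(j)=\operatorname{sgn}\cos(\pi y/k)$. The sequence $g$ has no zeros. The product $w_0g$ equals $|g|$ on $T_1$ and $-|g|$ elsewhere. Since $w_0(j+k)=-w_0(j)$, (\ref{alt}) gives $\sum w_0g=0$. Therefore
\[
0=\re\sum_j(w-w_0)g=\sum_{j\notin T_1}\big(\re wg+|g|\big).
\]
All terms are nonnegative, so $w=w_0$. But the periodic sequence $w_0$ has nonzero Fourier coefficients at $\pm1/2k$. This contradicts (\ref{gap}) when $\hat g$ is a narrow smooth bump at $1/2k$.
\end{proof}

\subsection{Proof of Theorem \ref{glue}: dual certificate}

We construct a band-limited certificate for each cluster, add these up, and transfer the sum to the row space of $\mathbf A$. The products in the first step are modeled on \cite{MC}. The use of random phases to control the sampling error follows \cite{TBSR}.

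\medskip\noindent\emph{Step 1: one cluster.}
Let $\vartheta$ be a smooth even probability density supported in $Q_{(\gamma-\beta)/2k}$, and put
\[
\psi_0(x)=\Big(\int\vartheta(\xi)e(\xi\cdot x)\,d\xi\Big)^2,\qquad\eta=\Big(1-\max_{x\ne0}\psi_0(x)\Big)^k,\qquad\psi=\frac{\psi_0}\eta .
\]
Then $0\le\psi_0\le1=\psi_0(0)$ and $\eta>0$. The function $\psi$ is rapidly decreasing, that is, it decays faster than any power of $|x|$. For a cluster $\Gamma$ of an admissible configuration $(S,\sigma)$, take $v$ from (\ref{HB}) with $T=\Gamma$ and define
\begin{gather*}
\phi(x)=1-\prod_{t\in\Gamma}\big(1-\psi_0(x-t)\big),\qquad u_\Gamma=v\phi,\\
b_t(x)=\psi_0(x-t)\prod_{t'\in\Gamma\setminus\{t\}}\frac{1-\psi_0(x-t')}{1-\psi_0(t-t')}\qquad(t\in\Gamma).
\end{gather*}
The transforms of $\phi$ and $b_t$ are supported in $Q_{\gamma-\beta}$. If $\xi\notin Q_\gamma$, then $\phi(x)e(\xi\cdot x)$ belongs to $\cN_\beta$, and (\ref{HB}) gives $\hat u_\Gamma(\xi)=0$. So $\hat u_\Gamma$ and $\hat b_t$ are supported in $Q_\gamma$. Moreover,
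\begin{equation}\label{local}
\begin{gathered}
u_\Gamma=\sigma\text{ on }\Gamma,\qquad|u_\Gamma|\le1-\eta\text{ off }\Gamma,\qquad|u_\Gamma(x)|\le\sum_{t\in\Gamma}\psi(x-t),\\
b_t=\mathbf 1_{\{t\}}\text{ on }\Gamma,\qquad|b_t(x)|\le\psi(x-t).
\end{gathered}
\end{equation}
Put $\ep=\eta/(10\|\psi\|_1)\le1/10$, and choose $R$ with $\sum_{|y|>R/2}\psi(y)\le\ep$.

When $\alpha>1$, take instead $k=\gamma=\eta=1$, $R=0$, $\psi=\mathbf 1_{\{0\}}$, $b_t=\mathbf 1_{\{t\}}$ and $u_{\{t\}}=\sigma(t)b_t$. All the properties just listed then hold for every configuration, and the rest of the proof is the same.

\medskip\noindent\emph{Step 2: all clusters.}
Let $u=\sum_\Gamma u_\Gamma$, and let $B$ be the matrix with columns $b_t$, $t\in S$. A subscript $S$ denotes restriction to the rows in $S$. Any site is within $R/2$ of at most one cluster. So (\ref{local}) gives
\[
|u-\sigma|\le\ep\text{ on }S,\qquad|u|\le1-\eta+\ep\text{ off }S .
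\]
Also, the absolute row and column sums of $B_S-I$ are at most $\ep$, and hence so is its spectral norm.

Let $S\subset\mathcal D\subset\IZ^2$ and $d\in\IC^S$, and suppose that
\begin{equation}\label{pert}
V=u+Bd+r,\qquad V=\sigma\text{ on }S,\qquad|r|\le\ep\text{ on }\mathcal D .
\end{equation}
Then $\|d\|_\infty\le2\ep/(1-\ep)\le3\ep$, and therefore
\begin{equation}\label{strict}
|V|\le1-\eta+2\ep+3\ep\|\psi\|_1<1\qquad\text{on }\mathcal D\setminus S .
\end{equation}
Since $B_S$ is invertible, (\ref{pert}) can be satisfied with $r=0$ and $\mathcal D=\IZ^2$. Then $\hat V$ is supported in $Q_\gamma$, so $\sum\bar Vf=0$ for all $f\in\cN_\gamma$. No such $f$ is a witness, and (a) follows.

\medskip\noindent\emph{Step 3: the sensor ensemble.}
For a function $\Delta$ on $\IZ^2$, write $\Delta^{(x)}$ for the matrix $[\Delta(t'-t-x)]_{t',t\in S}$.

\begin{lemma}\label{kernel}
Let $\gamma<\alpha$. There are a fixed rapidly decreasing $K$ with $\hat K>0$ on $Q_\gamma$, and a random linear combination $\tilde K$ of the waves $e(\xi\cdot x)$, $\xi\in\Omega$, such that $\Delta=\tilde K-K$ is bounded by $2$ and has the following property. For each $\delta>0$ there is $c>0$ such that, for any fixed $S\subset\cM$ whose size $s$ satisfies (\ref{budget}), with probability $1-O(1/m)$,
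\begin{equation}\label{conc}
\sum_{t\in S}|\Delta(x-t)|^2\le\frac{\delta^2}{\ln m},\qquad\|\Delta^{(x)}\|_2\le\delta\qquad\text{for all }|x|\le2M .
\end{equation}
\end{lemma}

The proof uses two standard inequalities. Part (a) below is Talagrand's inequality in the form of \cite{Bou}, and part (b) is the matrix Bernstein inequality \cite[Theorem 1.6]{Tro}.

\begin{proposition}\label{bern}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and centered, with $\|Y_p\|_2\le b$, and let $y>0$. There is an absolute constant $C$ such that the following hold.

{\rm(a)} If the $Y_p$ are vectors and $\mathsf v=\sup_{\|z\|_2=1}\IE|z^*Y_1|^2$, then with probability at least $1-e^{-y}$,
\[
\Big\|\frac1n\sum_pY_p\Big\|_2\le C\Big(\frac b{\sqrt n}+\sqrt{\frac{\mathsf vy}n}+\frac{by}n\Big).
\]

{\rm(b)} If the $Y_p$ are $s\times s$ matrices and $\mathsf v=\max(\|\IE Y_1Y_1^*\|_2,\|\IE Y_1^*Y_1\|_2)$, then with probability at least $1-2se^{-y}$,
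\[
\Big\|\frac1n\sum_pY_p\Big\|_2\le C\Big(\sqrt{\frac{\mathsf vy}n}+\frac{by}n\Big).
\]
\end{proposition}

\begin{proof}[Proof of Lemma \ref{kernel}]
Let $w:\IR^2\to[0,1]$ be smooth, positive in $(-\frac1{2\rho},\frac1{2\rho})^2$ and zero elsewhere. Put
\begin{equation}\label{emp}
\tilde K(x)=\frac1n\sum_pw(\xi_p)e(\xi_p\cdot x),\qquad K=\IE\tilde K .
\end{equation}
Then $\hat K$ is the periodization of $\rho^2w$, which is smooth and positive on $Q_\gamma$. Let $z_p=(e(\xi_p\cdot t))_{t\in S}$. We have $\|z_p\|_2^2=s$. Since $\xi_p$ has bounded density on the torus, we also have $\IE z_pz_p^*\preceq CI$.

Apply Proposition \ref{bern} with $y=4\ln m$, after centering, to the vectors $w(\xi_p)e(\xi_p\cdot x)\bar z_p$ and to the matrices $w(\xi_p)e(-\xi_p\cdot x)z_pz_p^*$. For the vectors, $b\le2\sqrt s$ and $\mathsf v\le C$. For the matrices, $b\le2s$ and $\mathsf v\le Cs$. If $n\ge\ln^2m$, a union bound gives, with probability $1-O(1/m)$ and for all $|x|\le2M$,
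\begin{equation}\label{one}
\begin{gathered}
\sum_{t\in S}|\Delta(x-t)|^2\le C\,\frac{s+\ln m}n,\\
\|\Delta^{(x)}\|_2\le C\Big(\sqrt{\frac{s\ln m}n}+\frac{s\ln m}n\Big).
\end{gathered}
\end{equation}
With $N=n$, $q=1$ and $c$ small, (\ref{budget}) and (\ref{one}) imply (\ref{conc}).
\end{proof}

\noindent\emph{Step 4: the target ensemble.}
Fix an admissible $(S,\sigma)$ with $S\subset\cM$ of size $s$. Multiply the phases on each cluster $\Gamma$ by an independent uniform unimodular number $\theta_\Gamma$. This preserves both the target ensemble and admissibility. It therefore suffices to bound the failure probability over the sensors and $\theta=(\theta_\Gamma)$, uniformly in $(S,\sigma)$. We may assume that $m$ is large and that (\ref{conc}) holds with a small $\delta$. The constants $C$ below do not depend on $\delta$.

Choose a rapidly decreasing $h$ with $\hat h\hat K=1$ on $Q_\gamma$. For $g\in\ell^1$, the function $\cP g=\tilde K*h*g$ is a combination of the waves $e(\xi\cdot x)$, $\xi\in\Omega$. It is thus orthogonal to every null vector. If $\hat g$ is supported in $Q_\gamma$, then $\cP g=g+\Delta*h*g$.

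Consider any functions $g_t$, $t\in S$, with $|g_t(x)|\le\psi(x-t)$, and the matrix
\[
E_{x,t}=(\Delta*h*g_t)(x)=\sum_y\Delta(x-y-t)\,(h*g_t)(t+y),\qquad x\in\cM,\ t\in S.
\]
The last factor is bounded by the rapidly decreasing function $(|h|*\psi)(y)$. Apply the triangle inequality in $y$, using (\ref{conc}) for $|y|\le M$, and $|\Delta|\le2$ and $s\le M^2$ for $|y|>M$. This gives
\begin{equation}\label{E}
\max_{x\in\cM}\|E_{x,\cdot}\|_2\le\frac{C\delta}{\sqrt{\ln m}},\qquad\|E_S\|_2\le C\delta .
\end{equation}
In particular, (\ref{E}) holds for $E^B=\cP B-B$. Let $U$ be the matrix with columns $u_\Gamma$. By (\ref{local}), each $u_\Gamma$ can be split pointwise as $\sum_{t\in\Gamma}g_t$ with $|g_t|\le\psi(\cdot-t)$. Summing the columns within clusters costs a factor of at most $\sqrt k$. So (\ref{E}) also holds for $E^U=\cP U-U$, and in the same way $\|U_S\|_2\le\sqrt k\|\psi\|_1$.

Let $\Sigma$ be the matrix with columns $\sigma\mathbf 1_\Gamma\in\IC^S$, so that the rotated phases are $\Sigma\theta$. For small $\delta$ we have $\|(\cP B)_S-I\|_2\le1/2$. Hence
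\[
F=(\cP B)_S^{-1}\big(\Sigma-(\cP U)_S\big)
\]
satisfies $\|F\|_2\le C$. Define
\[
V=\cP(U\theta+BF\theta)=U\theta+BF\theta+r,\qquad r=(E^U+E^BF)\theta .
\]
Then $V=\Sigma\theta$ on $S$. The matrix $E^U+E^BF$ does not depend on $\theta$, and its rows have norm at most $C\delta/\sqrt{\ln m}$. For small $\delta$, Hoeffding's inequality gives $\IP_\theta[|r(x)|>\ep]\le4m^{-2}$ for each $x\in\cM$. So with probability at least $1-4/m$, (\ref{pert}) holds for the rotated configuration with $\mathcal D=\cM$. By (\ref{strict}), $|V|<1$ on $\cM\setminus S$.

Let $X$ have support $S$ and phases $\Sigma\theta$, and let $f$ be a null vector. Then
\[
\|X+f\|_1\ge\re\sum_x\overline{V(x)}\,(X+f)(x)=\|X\|_1,
\]
and the inequality is strict unless $f$ is supported in $S$. In that case $f$ is orthogonal to the columns of the invertible matrix $(\cP B)_S$, so $f=0$. This proves (b). \qed

\subsection{Proof of Theorem \ref{null}: exact null vectors}

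We truncate $f$, which leaves very small data on $\Omega$, and then remove these data by interpolation. The sensors enter only through the next lemma. Partition the torus into $D^2$ half-open square cells of side $1/D$.

\begin{lemma}\label{spacing}
Suppose that $D\le M$ and $N/D^2\to0$. With probability tending to one, distinct points of $\Omega$ are at least $m^{-2}$ apart, and each cell contains at most $8\lceil\ln m\rceil^2$ of them.
\end{lemma}

\begin{proof}
The difference of two frequencies has bounded density, so the first assertion fails with probability $O(N^2m^{-4})=o(1)$. Put $j=\lceil\ln m\rceil$. A given cell contains $j$ or more of the $\xi_p$ with probability at most $(Cn/D^2)^j$. This is below $m^{-2}$ for large $m$, and there are at most $m$ cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
Take $J=\lceil300\ln^3m\rceil$ and $D=\lfloor M/(2J)\rfloor$. Then $N/D^2=O(1/\ln m)$, so we may assume the conclusion of Lemma \ref{spacing}. For $\xi\in\Omega$, let $\Omega_\xi$ be the set of other points of $\Omega$ within distance $1/D$. It lies in nine cells, so it has at most $72\lceil\ln m\rceil^2$ elements. Denote coordinates by superscripts. For $\xi'\in\Omega_\xi$, choose a coordinate $i=i(\xi')$ in which $\xi$ and $\xi'$ are at least $m^{-2}$ apart. Define
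\[
P_\xi(\zeta)=\prod_{j=1}^2\Big(\frac1D\sum_{l=0}^{D-1}e\big(-l(\zeta^j-\xi^j)\big)\Big)^J\prod_{\xi'\in\Omega_\xi}\frac{e(-\zeta^i)-e(-\xi'^{\,i})}{e(-\xi^i)-e(-\xi'^{\,i})} .
\]
For large $m$, the degree in each variable is less than $M$. So $P_\xi=\hat g_\xi$ with $g_\xi$ supported in $\cM$. The coefficients of each factor in the second product have $\ell^1$-norm at most $m^2$. Hence $\|g_\xi\|_1\le\exp(150\ln^3m)$.

We have $P_\xi(\xi)=1$ and $P_\xi=0$ on $\Omega_\xi$. At every other point of $\Omega$, one of the two averages has modulus at most $1/2$, so
\[
|P_\xi|\le2^{-J}\exp(150\ln^3m)\le1/(2m).
\]
The matrix $[P_\xi(\xi')]$ is therefore within $1/2$ of the identity as an operator on $\ell^1(\Omega)$. It follows that every $Y\in\IC^\Omega$ is of the form $\hat g|_\Omega$, with $g$ supported in $\cM$ and
\begin{equation}\label{interp}
\|g\|_1\le2\exp(150\ln^3m)\,\|Y\|_1 .
\end{equation}

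Now let $l=\lfloor m^{1/4}\rfloor$ and $\chi(x)=\binom{2l}{l+x_1}\binom{2l}{l+x_2}\big/\binom{2l}l^2$. This window is supported in $|x|\le l$, takes values in $[0,1]$, and tends to $1$ pointwise. Thus $\|f\chi-f\|_1\to0$. Also,
\[
0\le\hat\chi(\zeta)\le(2l+1)^2\cos^{2l}(\pi\zeta^1)\cos^{2l}(\pi\zeta^2).
\]
Since the support of $\hat f$ is at positive distance from $Q_\alpha$,
\begin{equation}\label{leak}
\sup_{Q_\alpha}|\widehat{f\chi}|=\sup_{Q_\alpha}|\hat f*\hat\chi|\le C\exp(-cm^{1/4}).
\end{equation}
The translate $(f\chi)(\cdot-z)$ is supported in $\cM$ and also obeys (\ref{leak}). By (\ref{interp}), a correction of $\ell^1$-norm $o(1)$, uniformly in $z$, makes it a null vector.
\end{proof}

\begin{remark}
Some upper bound on $N$ is needed in Theorem \ref{main}(ii), because $\mathbf A$ is almost surely injective when $n\ge m$. With a tolerance for noise, however, the ceiling applies to every array in the aperture. Let the moduli be one, $\alpha<1-1/\kappa$ and $s/m^{1-1/\kappa}\to\infty$. With probability tending to one, subtracting a small fixed multiple of a truncated witness lowers $\|X\|_1$ by a constant $c'>0$. By (\ref{leak}), this changes each datum by at most $C\exp(-cm^{1/4})$. So $\ell^1$-minimization with at least this tolerance makes an $\ell^1$-error of at least $c'$.
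\end{remark}

\section{Inverse Born scattering}\label{sec4}

Section \ref{sec3} used the sensors only through the inclusion $\Omega\subset Q_\alpha$ and Lemmas \ref{kernel} and \ref{spacing}. We now check these lemmas in the two scattering settings, which proves Result B.

\subsection{Response matrix (RM) imaging}

\begin{theorem}
Theorem \ref{main} holds for RM imaging, with $\alpha=2/\rho$, $N=n^2$ and $q=2$.
\end{theorem}

\begin{proof}
For Lemma \ref{kernel}, take two disjoint groups of $\lfloor n/2\rfloor$ antennas. Let $\tilde K_1,\tilde K_2$ be their kernels (\ref{emp}), let $K_0$ be the common mean, and put $\Delta_i=\tilde K_i-K_0$. Set $\tilde K=\tilde K_1\tilde K_2$ and $K=K_0^2$. The frequencies of $\tilde K$ lie in $\Omega$. The transform $\hat K$ is the periodization of $\rho^4w*w$, which is positive on $Q_\gamma$ for $\gamma<2/\rho$. We have
\[
\Delta=K_0\Delta_1+K_0\Delta_2+\Delta_1\Delta_2 .
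\]
Condition (\ref{budget}) gives $n\ge c^{-1/2}\ln^2m$. So with probability $1-O(1/m)$, both $\Delta_i$ satisfy (\ref{one}) and, by Hoeffding's inequality,
\begin{equation}\label{sup}
|\Delta_i(x)|^2\le C\,\frac{\ln m}n\le\frac{C\sqrt c}{\ln m}\qquad(|x|\le3M).
\end{equation}
Both norms in (\ref{conc}) are bounded by the $\ell^1$-norm over $|x|\le3M$. Since $K_0\in\ell^1$, (\ref{sup}) takes care of the terms $K_0\Delta_i$. For the product term, (\ref{one}) and (\ref{sup}) give
\[
\sum_{t\in S}|\Delta_1\Delta_2(x-t)|^2\le C\,\frac{(s+\ln m)\ln m}{n^2}\le\frac{Cc}{\ln m}.
\]

To bound its spectral norm, we condition on the first group, as in \cite{HRS}. Put $H=\Delta_1^{(x)}$ and $D_\xi=\diag(e(\xi\cdot t))_{t\in S}$. Then $(\Delta_1\Delta_2)^{(x)}$ is the centered average, over the second group, of
\[
W_p=w(\xi_p)e(-\xi_p\cdot x)\,D_{\xi_p}HD_{\xi_p}^* .
\]
We have $\|W_p\|_2\le\|H\|_2$. Integrating over the torus and using (\ref{sup}), we get
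\[
\IE W_pW_p^*\preceq C\int D_\xi HH^*D_\xi^*\,d\xi=C\diag(HH^*)\preceq C\,\frac{s\ln m}n\,I ,
\]
and likewise for $\IE W_p^*W_p$. Use Proposition \ref{bern}(b) and the bound (\ref{one}) for $\|H\|_2$. With probability $1-O(1/m)$, for all $|x|\le2M$,
\[
\|(\Delta_1\Delta_2)^{(x)}\|_2\le C\Big(\frac{\sqrt s\ln m}n+\frac{s\ln^2m}{n^2}\Big)\le C\sqrt c .
\]
For small $c$ this proves (\ref{conc}).

For Lemma \ref{spacing}, index $\Omega$ by the unordered pairs $\{p,p'\}$, allowing $p=p'$. The difference of two frequencies is a nontrivial combination of the $\xi_p$ with integer coefficients in $[-2,2]$. It has bounded density, and the separation follows as before.

Put $j=\lceil\ln m\rceil$. As before, we may assume that each cell contains fewer than $j$ of the $\xi_p$. Given a cell, form the graph, with loops, of the pairs whose sum $\xi_p+\xi_{p'}$ lies in it. The neighbors of a vertex lie in a translate of the cell, so all degrees are at most $4j$. Disjoint pairs have independent sums. Hence the graph has $j$ disjoint edges with probability at most $(CN/D^2)^j\le m^{-2}$. Otherwise the fewer than $2j$ vertices of a maximal matching meet every edge, and there are at most $8j^2$ edges. A union bound over the cells completes the proof.
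\end{proof}

\subsection{Synthetic aperture (SA) imaging}

The points $2\xi_p$ are independent and uniform in a square of side $2/\rho$. So, as observed in \cite{FYS}, SA imaging is source inversion with $\rho$ replaced by $\rho/2$. This gives the following.

\begin{theorem}
Theorem \ref{main} holds for SA imaging, with $\alpha=2/\rho$, $N=n$ and $q=1$.
\end{theorem}

\section{Conclusions}

For random targets, the antennas and the aperture limit BP in separate ways. The antennas permit about $N$ targets, up to logarithms. The aperture permits about $m^{1-1/\kappa}$ targets, where $\kappa$ is the size of the smallest group that BP cannot resolve. The Rayleigh aperture (half of it for RM and SA imaging) is the accumulation point of the thresholds at which $\kappa$ jumps. These thresholds are a property of $\ell^1$-minimization. In source inversion, any $n$ columns of $\mathbf A$ are almost surely independent at every aperture, so the sparsest solution is the true one whenever $s\le n/2$.

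Two points remain open. At a threshold $\alpha=1-1/k$ itself, and with enough data, Theorem \ref{main} places the order of the MNRT between $m^{1-1/k}$ and $m^{1-1/(k+1)}$ but does not determine it. We also do not know whether $\Lambda_\kappa$ is continuous on the interval (\ref{step}). Continuity would remove the countable exceptional set from the limit law.

\appendix

\section{Proof of Proposition \ref{logan}}\label{app}

We charge each point of $T$ to a different residue class modulo $k$. The following lemma handles two points of $T$ in the same class.

\begin{lemma}\label{two}
Let $(a_l)_{l\in\IZ}$ be absolutely summable in a Banach space, with $\sum_la_l=0$. Put
\[
H(u)=\frac{\sin\pi u}\pi\sum_l\frac{a_l}{u-l},\qquad u\in\IR\setminus\IZ .
\]
Then $\|H(u)\|+\|H(u+d)\|\le\sum_l\|a_l\|$ for every integer $d\ge1$.
\end{lemma}

\begin{proof}
By translation and reflection we may assume that $0<u\le1/2$. Put $b=u/(d^2-u^2)$. Since $u(d+1)\le d^2$, we have $b\le1/(d+1-u)\le2/3$. Because $\sum a_l=0$, a constant may be added to each of the two kernels. So it suffices to show, for all $l\in\IZ$, that
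\[
E(l):=\Big|\frac1{u-l}+b\Big|+\Big|\frac1{u+d-l}-\frac1{u+d}\Big|\le\frac\pi{\sin\pi u}.
\]
By the product formula for the sine,
\[
E(0)=E(d)=\frac1u+b=\frac1{u(1-u^2/d^2)}\le\frac\pi{\sin\pi u}.
\]
For all other $l$ we show that $E(l)\le3$. If $l<0$, the two terms are at most $5/3$ and $1$. If $0<l<d$, they are at most $2$ and $1$. If $l>d$, then
\[
E(l)=|y-b|+z+\frac1{d+u},\qquad y=\frac1{l-u},\quad z=\frac1{l-d-u}.
\]
Both $z+y$ and $z-y$ decrease with $l$. Hence
\[
E(l)\le E(d+1)=\frac1{d+1-u}+\frac1{1-u}+\frac1{d+u}-b .
\]
For $d\ge2$ this is at most $\frac25+2+\frac12$. For $d=1$ it equals $\frac1{2-u}+\frac{2-u}{1-u^2}\le\frac23+2$.
\end{proof}

Let $F$ be as in Proposition \ref{logan}. For $|\xi|\le1/2k$ and $1\le j<k$, the point $\xi+j/k$ lies in $I_k$. Thus, for every $r\in\IZ$,
\[
\hat F(\xi)=\sum_{j=0}^{k-1}e(jr/k)\hat F(\xi+j/k)=k\sum_lF(r+lk)\,e\big(-(r+lk)\xi\big).
\]
Taking $\xi=1/2k$ gives (\ref{alt}). Integrating against $e(x\xi)$ over $|\xi|\le1/2k$ gives the sampling formula
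\[
F(x)=H\big((x-r)/k\big)\quad\text{for }x\not\equiv r\ (\mathrm{mod}\ k),\qquad a_l=(-1)^lF(r+lk).
\]

Put $\mu_r=\sum_l\|F(r+lk)\|$. By (\ref{alt}),
\begin{equation}\label{own}
2\|F(x)\|\le\mu_r\qquad\text{if }x\equiv r .
\end{equation}
Furthermore, for every $r$,
\begin{equation}\label{other}
\|F(x)\|+\|F(y)\|\le\mu_r\qquad\text{if }x\equiv y,\ x\ne y .
\end{equation}
This is trivial if $x\equiv r$, and it follows from Lemma \ref{two} otherwise.

In each residue class that meets $T$, choose a point of $T$ at which $\|F\|$ is largest, and assign it to that class. Since $T$ has at most $k$ points, the remaining points can be assigned injectively to the classes that miss $T$. A point $y$ assigned to the class $r$ satisfies $2\|F(y)\|\le\mu_r$, by (\ref{own}) in the first case and by (\ref{other}) in the second. Summing over $T$ gives
\[
2\sum_{x\in T}\|F(x)\|\le\sum_{r=0}^{k-1}\mu_r=\sum_{x\in\IZ}\|F(x)\|,
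\]
which is the assertion. \qed

\end{document}
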